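# ON THE DIAMETER OF TWO-STAGE LINEAR PROGRAMS WITH MANY SCENARIOS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Our subject is the polyhedron defined by

$$p_1A'\pi_1+\cdots+p_NA'\pi_N\le c,\qquad B'\pi_i\le f\quad(i=1,\dots,N).\tag{1}$$

Here $A$ is $m\times n_1$, $B$ is $m\times n_2$ of rank $m$, the $p_i$ are positive, and a prime marks a transpose. Dantzig and Madansky [9] obtain (1) as the dual of the two-stage program with constraints

$$Ax+By_i=b_i,\qquad x\ge0,\qquad y_i\ge0\quad(i=1,\dots,N),\tag{2}$$

in which the scenario $b_i$ has probability $p_i$. Because these programs are large, they turn to decomposition. We ask how many simplex steps the large programs themselves require when the steps are chosen as well as possible. The measure will be the *diameter*, the least number of edges that suffices to join any two vertices. All polyhedra are assumed nonempty and pointed.

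Without its $n_1$ linking constraints, (1) is a product of $N$ copies of $\Pi=\{\pi:B'\pi\le f\}$, and its diameter is $N$ times that of $\Pi$. With them, a step in one scenario must be compensated in others, which may be driven off their own routes. One might therefore expect the worst-case cost per scenario to grow with $n_1$. We shall prove that it does not. Let $\Delta(m,n)$ be the largest diameter of a polyhedron given by $n$ inequalities in $m$ variables. Then the diameter of (1) is at most

$$N\,\Delta(m,n_2)+C,\tag{3}$$

where $C$ depends only on $m,n_1,n_2$. Products show that this is the true worst case up to the value of $C$. For $m\le3$ we deduce that (1) obeys the Hirsch bound, the number of facets minus the dimension, up to such an additive constant. For (2) we obtain the bound $CN$, and $mN+C$ when $B=(I,-I)$.

The method applies to any block-angular polyhedron

$$P=\Big\{\pi\in\Pi_1\times\cdots\times\Pi_N:\ \sum_iL_i\pi_i=c\Big\}\tag{4}$$

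with $k\ge1$ linking equations and *blocks* $\Pi_i$ having at most $g$ facets each. This includes (1), with half-lines as extra blocks for the slack variables, and allows $A,B,f$ to vary with the scenario. For fixed $k$ and $g$, the additive constant is then replaced by $O(\log^2N)$. For $\{x\in[0,1]^N:Lx=c\}$ with a fixed number of arbitrary real equations, the diameter is at most $N+O(\log N)$. All these results concern the existence of paths, which need not improve an objective function.

The general bound of Kalai and Kleitman [12] gives $N^{O(\log N)}$ for (1). Larman's bound [15] is linear only in fixed dimension, while the dimension of (1) grows with $N$. The bounds of [4] and [8] depend on the numerical data and are at least quadratic in the dimension. The Hirsch bound is known for transportation polytopes [5], a special case of (4). In general it fails [14], and it can fail by a constant factor for polytopes of one fixed dimension with arbitrarily many facets [16]. The closest work we know is that of Borgwardt, Grewe and Lee [6], who bound the diameter of two systems joined by one shared constraint in terms of the diameters of the parts.

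Two elementary facts will be used throughout. First, *at a vertex of* (4), *all but at most $k$ components are vertices of their blocks*. Otherwise $k+1$ components could each move both ways along some direction, and a combination of these motions would preserve the linking equations. This is the principle behind the Shapley–Folkman lemma; see [2].

Second, for arbitrary points $\pi,\bar\pi$ of a polyhedron, let $d(\pi,\bar\pi)$ be the greatest edge distance between a vertex of the smallest face containing $\pi$ and a vertex of the smallest face containing $\bar\pi$. Then $d$ satisfies the triangle inequality, and on vertices it is the edge distance.

## 2. Paths in one block

For a polyhedron $\Pi$, let $\delta(\Pi)$ be the least number with the following property. For every linear function $\phi$ bounded below on $\Pi$, any two vertices $u,v$ are joined by a path of at most $\delta(\Pi)$ edges on which

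$$\phi\le\max\{\phi(u),\phi(v)\}.\tag{5}$$

For an $m$-dimensional box $\delta=m$, since one can first change the coordinates that lower $\phi$. In general we use a projective transformation of the kind familiar from [14] and [17].

**LEMMA 1.** *If $\Pi$ is given by $n$ inequalities in $m$ variables, then $\delta(\Pi)\le\Delta(m,n)$.*

PROOF. Write $\Pi=\{\pi:B'\pi\le f\}$. Choose $\beta$ slightly above the right side of (5), so that the vertices with $\phi<\beta$ are exactly those satisfying (5). Let

$$S=\{(\pi,\xi):B'\pi\le\xi f,\ \ \beta\xi-\phi(\pi)=1\}.$$

No point of $S$ has $\xi=0$, because $\phi$ is nonnegative on the recession cone of $\Pi$. Some point has $\xi>0$, so all do. Thus $S$ is a section of the pointed cone over $\Pi$. Its vertices and bounded edges correspond to the vertices of $\Pi$ with $\phi<\beta$ and the edges between them. Since $S$ is given by $n$ inequalities in an $m$-dimensional flat, the lemma follows. ∎

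Fix vertices $u,v$ of $\Pi$. An *$R$-walk* is a sequence of vertices $w_0=u,w_1,\dots,w_R=v$ in which consecutive terms are equal or adjacent, with at most $\delta(\Pi)$ changes. Let $W_R$ be the sum of the convex hull of the $R$-walks and the cone of sequences $(0,r_1,\dots,r_{R-1},0)$ of recession directions of $\Pi$. It is a polyhedron contained in $\Pi^{R+1}$, and its vertices are $R$-walks.

The next lemma shows that short walks can be mixed so that, up to recession directions, their mean travels straight from $u$ to $v$.

**LEMMA 2.** *There is a number $R$, depending only on $g$, such that for any two vertices $u,v$ of a polyhedron with at most $g$ facets, $W_R$ contains a sequence*

$$u+\lambda_t(v-u),\qquad 0=\lambda_0\le\lambda_1\le\cdots\le\lambda_R=1.\tag{6}$$

PROOF. Assume $u\ne v$ and put $\delta=\delta(\Pi)$. Let $\chi$ be twice the number of paths from $u$ to $v$ with at most $\delta$ edges. Both numbers are bounded in terms of $g$. We show that every $R>\delta^\chi$ works.

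The sequences (6) form a polytope. It contains the *jumps*, the sequences equal to $u$ up to some time and to $v$ afterward. Suppose it misses $W_R$. Then there are linear functions $\phi_t$ such that $\sum_t\phi_t(z_t)$ is larger at every $z\in W_R$ than at every jump. For $0<t<R$, the function $\phi_t$ is nonnegative on the recession cone. Hence

$$\phi_{ab}=\phi_a+\cdots+\phi_{b-1},\qquad1\le a<b\le R,$$

is bounded below on $\Pi$. Color the pair $(a,b)$ by a path from $u$ to $v$ with at most $\delta$ edges, together with an end $e\in\{u,v\}$, such that $\phi_{ab}\le\phi_{ab}(e)$ on the path. There are at most $\chi$ colors.

We apply the pigeonhole argument for the Erdős–Szekeres theorem [10]. For each $a$ and each color, record the number of terms in the longest increasing sequence ending at $a$ whose consecutive pairs have that color. Different values of $a$ have different records. Since $R>\delta^\chi$, there are times $t_1<\cdots<t_{\delta+1}$ whose consecutive pairs have one color.

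Let this color consist of the path $u=z^0,\dots,z^\ell=v$ and the end $e$. Consider the walk that steps to $z^j$ at time $t_j$. Replace its terms at the times $t_1\le t<t_\ell$ by $e$. The result is a jump, and the sum has not decreased, because $\phi_{t_jt_{j+1}}(z^j)\le\phi_{t_jt_{j+1}}(e)$. This is a contradiction. ∎

We shall need to run (6) at a variable speed. Extend $\lambda$ to $[0,R]$ by linear interpolation. If $0=\tau_0\le\cdots\le\tau_T=R$ and $\tau_{t+1}-\tau_t\le1$ for all $t$, then

$$\big(u+\lambda(\tau_t)(v-u)\big)_{t=0}^{T}\in W_T.\tag{7}$$

Indeed, for each $U\in[0,1)$ the linear map $z\mapsto(z_{\lfloor\tau_t+U\rfloor})_t$ sends $W_R$ into $W_T$, and (7) follows on averaging over $U$.

## 3. Paths in a grid

Call nonempty sets $S_1,\dots,S_r\subset\mathbb R^K$ *homogeneous* if, when the $j$th column of a matrix is chosen from $S_j$, the sign ($+$, $-$ or $0$) of every minor is independent of the choices. By multilinearity, this remains true when $S_j$ is enlarged by all nontrivial nonnegative combinations of its members.

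The signs of the minors determine the sign patterns of the minimal linear dependences, and every dependence is a sum of minimal ones without cancellation. Hence all these matrices have the same *kernel patterns*, that is, sign patterns of kernel vectors. We may also speak unambiguously of the independence or nullity of a set of column indices.

For $j=1,\dots,r$, let $I_j$ be a nondegenerate closed interval with a finite nonempty set of *knots* that includes its finite ends. Let $\gamma_j:I_j\to\mathbb R^K$ be continuous, and affine on each piece into which the knots cut $I_j$. If the sets of slopes of $\gamma_1,\dots,\gamma_r$ are homogeneous, we call

$$X=\Big\{s\in I_1\times\cdots\times I_r:\ \sum_j\gamma_j(s_j)=c\Big\}\tag{8}$$

a *grid*. The knots cut $X$ into convex polyhedra, its *cells*, whose vertices and bounded edges form the graph of $X$. Let $\sigma(u,v)$ be the number of knots strictly between $u_j$ and $v_j$, summed over $j$.

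For linear $\gamma_j$, a grid is an arrangement of $r$ families of parallel hyperplanes. In the bounds for arbitrary arrangements given in [1], the coefficient of the number of hyperplanes grows with the dimension. Here the coefficient is one.

**LEMMA 3.** *Any two vertices $u,v$ of a grid are joined by a path of at most $\sigma(u,v)+C$ edges, where $C$ depends only on $r$.*

PROOF. We begin with three observations.

(i) For $s,\bar s\in X$, the sign pattern of $\bar s-s$ is a kernel pattern. This holds because $\gamma_j(\bar s_j)-\gamma_j(s_j)$ is $\bar s_j-s_j$ times a convex combination of slopes.

(ii) From any point one can move in $X$ according to any kernel pattern, as long as no coordinate must leave its interval. One follows a kernel vector for the slopes lying ahead, and chooses it anew at each knot.

(iii) The smallest face of a cell containing $s$ has dimension equal to the nullity of $\{j:s_j\text{ is not a knot}\}$.

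A *line* is obtained from $X$ by fixing at knots the coordinates in a set $Z$ whose complement has nullity one. By (i)–(iii), a line is a connected curve made of vertices and edges, on which each coordinate is constant or strictly monotone. At each of its vertices some nonconstant coordinate is at a knot. Hence two vertices $w,\bar w$ of a line are joined by at most $\sigma(w,\bar w)+1$ edges.

The *box* of $(u,v)$ has as its $j$th side the interval from the last knot $\le\min(u_j,v_j)$ to the first knot $\ge\max(u_j,v_j)$. An end is infinite if there is no such knot. Let $J$ be the set of $j$ for which this side has an interior knot. Reflecting coordinates, assume $u_j<v_j$ for $j\in J$, and let $\alpha_j$ and $\beta_j$ be the least and greatest interior knots.

A vertex $w$ in the box is *low* if $w_j\le\alpha_j$ for some $j\in J$, and *high* if $w_j\ge\beta_j$ for some $j\in J$. A line is *live* if $Z\cap J=\emptyset$ and it has, within the box, a vertex that is not low and a vertex that is not high. Each side with $j\notin J$ contains at most two knots, so the number $\ell$ of live lines is at most $3^r$. We prove by induction on

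$$\psi(u,v)=(3^r+1)|J|+\ell$$

that $\sigma(u,v)+2^{\psi}3^r-1$ edges suffice. If $J$ is empty, then $u$ and $v$ lie in one cell, which has at most $3^r$ vertices. Assume therefore that $J\ne\emptyset$.

Let $w$ be a vertex in the box. The box of $(u,w)$ lies in that of $(u,v)$, and its set $J$ is contained in the old one. If $J$ shrinks, then $\psi$ decreases. If $J$ is unchanged, then the $\alpha_j$ are unchanged and the $\beta_j$ do not increase, so every line live for $(u,w)$ was live for $(u,v)$. The symmetric statements hold for $(w,v)$. Also, if $w,\bar w$ are in the box and $w_j\le\bar w_j$ for all $j\in J$, then

$$\sigma(u,w)+\sigma(w,\bar w)+\sigma(\bar w,v)\le\sigma(u,v).\tag{9}$$

If some vertex $w$ is both low and high, then $J$ shrinks for both $(u,w)$ and $(w,v)$, and we are done by induction and (9). Suppose there is no such vertex.

*There is then a live line.* Call a point of $X$ in the box a *corner* if its coordinates not at ends of sides form an independent set. Corners are vertices, and $u$ is a corner. Fix $j_0\in J$ and a matrix $H$ of slopes. At a corner $w$ that is not high, consider the cone of vectors $z$ with $Hz=0$, with $z_j\ge0$ where $w_j$ is at a lower end, and with $z_j\le0$ where $w_j$ is at an upper end. This cone is pointed. By (i) it contains a vector with the signs of $v-w$, so it has an extreme ray $z$ with $z_{j_0}>0$.

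Fixing the coordinates that are at ends and have $z_j=0$ gives a line. Follow it until a moving coordinate reaches an end of its side, or coordinate $j_0$ reaches $\beta_{j_0}$. We arrive at a new corner or at a high vertex. Since coordinate $j_0$ increases, repetition gives a path in the box from $u$ to a high vertex.

This path begins at a low vertex and ends at one that is not low. So one of its edges leads from a low vertex, which is not high, to a vertex that is not low. The line followed along this edge cannot have a coordinate of $J$ fixed at an end of its side, since both vertices would then be low or both high. That line is live.

*We now dispose of a live line $\Gamma$.* If all coordinates in $J$ increase strictly in one direction along $\Gamma$, let $w$ and $\bar w$ be its first and last vertices in the box. Otherwise let $w=\bar w$ be any vertex of $\Gamma$ in the box. In either case, every vertex $z$ of $\Gamma$ in the box has $z_j\ge w_j$ for some $j\in J$. If $J$ is unchanged for $(u,w)$, all vertices of $\Gamma$ in the new box are therefore high, and $\Gamma$ is no longer live. Thus $\psi(u,w)<\psi(u,v)$, and likewise $\psi(\bar w,v)<\psi(u,v)$.

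Join $u$ to $w$ and $\bar w$ to $v$ by induction, and $w$ to $\bar w$ along $\Gamma$. By (9) the number of edges is at most $\sigma(u,v)+2(2^{\psi-1}3^r-1)+1$, as required. ∎

Homogeneous sets form a *positive circuit* if the dependences among vectors chosen one from each set are exactly the multiples of one with all coefficients positive. The single set $\{0\}$ is an example.

Finite groups of vectors forming a positive circuit can be *consumed* as follows. Order each group and give all vectors the coefficient zero. Raise the coefficients of the first unfinished vectors of the groups, at the rates given by their positive dependence. A vector is finished when its coefficient reaches one. Stop when some group is exhausted. The weighted sum stays zero throughout, and each group has at most one fractional coefficient.

To find large positive circuits among arbitrary vectors we use the same-type lemma of Bárány and Valtr [3], in its semialgebraic form [7], [11]:

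*Given finitely many semialgebraic subsets of $(\mathbb R^K)^n$, there is an $\varepsilon>0$ such that any $n$ finite weighted subsets of $\mathbb R^K$ have subsets, each carrying at least the fraction $\varepsilon$ of the weight, whose product is contained in or disjoint from each of the given sets.*

The weighted statement follows from the unweighted one by repeating points, a dummy coordinate keeping the copies distinct.

**LEMMA 4.** *Let $a_1,\dots,a_n\in\mathbb R^k\subset\mathbb R^K$ have sum zero, and let $e_1,\dots,e_l\in\mathbb R^K$. There are at most $k+1$ disjoint groups of the $a_i$ that form a positive circuit, remain homogeneous when $\{e_1\},\dots,\{e_l\}$ are adjoined, and whose consumption finishes at least $\eta n$ vectors. Here $\eta>0$ depends only on $K$ and $l$.*

PROOF. If at least half the vectors are zero, take these as the only group. Otherwise discard them, at the cost of a factor two in $\eta$.

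The body $Y=\sum_i[0,a_i]$ is symmetric about the origin. By John's theorem its span has a Euclidean norm in which $Y$ lies between the balls of radii $1$ and $\sqrt k$. For unit vectors $y$ we then have

$$1\le\sum_i\langle y,a_i\rangle_+=\tfrac12\sum_i|\langle y,a_i\rangle|\le\sqrt k.\tag{10}$$

Summing over an orthonormal basis gives $M=\sum_i|a_i|\le2k^{3/2}$. Put $\rho=1/(8k^{3/2})$ and $\hat a_i=a_i/|a_i|$.

Take a $\rho$-net $y_1,\dots,y_q$ of the unit sphere, with $q$ bounded in terms of $k$. Let $F_j=\{i:\langle y_j,\hat a_i\rangle\ge2\rho\}$. By (10),

$$\sum_{i\in F_j}|a_i|\ge1-2\rho M\ge2\rho M.$$

Let $F_0=\{i:|a_i|\le2M/n\}$, which has at least $n/2$ members.

For any choice of $i_j\in F_j$, the convex hull of $\hat a_{i_1},\dots,\hat a_{i_q}$ contains the ball of radius $\rho$, since its support function is at least $\rho$ on the unit sphere. Taking a basic solution that minimizes the sum of the coefficients, we obtain a set $S$ such that

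$$-\hat a_{i_0}=\sum_{j\in S}\mu_j\hat a_{i_j},\qquad\mu_j>0,\qquad\sum_{j\in S}\mu_j\le1/\rho,\tag{11}$$

with linearly independent vectors on the right. For each $S$ this is a semialgebraic condition on the normalized vectors.

Apply the same-type lemma to these conditions and to the signs of all minors, including the $e$'s as singletons. Weight $F_0$ by counting, and the other $F_j$ by the lengths $|a_i|$. We obtain homogeneous groups $G_j\subset F_j$ for which (11) always holds with one set $S$. Keep $G_0$ and the $G_j$ with $j\in S$. They form a positive circuit. They are disjoint, since a repeated vector would give a dependence with mixed signs.

Now consume these groups. If $G_0$ is exhausted, at least $\varepsilon n/2$ vectors are finished. If another group is exhausted, a length of at least $2\rho\varepsilon M$ has been consumed in it. By (11), a length of at least $2\rho^2\varepsilon M$ has then been consumed in $G_0$, so at least $\rho^2\varepsilon n$ vectors of $G_0$ have been touched. All but at most one of them are finished, and so is at least one vector of the exhausted group. ∎

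## 4. Bounds on the diameter

We return to (4). We say that $P$ has *$\nu$ directions* if all vectors $L_i(w-\bar w)$, with $w,\bar w$ vertices of $\Pi_i$, are positive multiples of members of one list of $\nu$ vectors. Two cases will be treated together:

- In the *general case*, $\Lambda=\log_2(N+1)$, and constants may depend on $k$ and $g$.
- In the *case of $\nu$ directions*, $\Lambda=1$, and constants may also depend on $\nu$.

The letter $C$ and the word "bounded" refer to such constants. In Lemmas 5 and 6 they may depend on $h$ as well.

By passing to slack variables, write each block with at most $g$ nonnegative variables and at most $g$ equations of its own. The *columns* of a set $E$ of blocks are the columns of their variables in the system formed by the linking equations and their own equations. Vectors of $\mathbb R^k$ are padded with zeros to the same length.

Let $\pi,\bar\pi\in P$, and let $E_0$ be a set of at most $h$ blocks outside which both $\pi_i$ and $\bar\pi_i$ are vertices. For the indices with $\pi_i\ne\bar\pi_i$, put

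$$a_i=L_i(\bar\pi_i-\pi_i),\qquad\pi_i(\theta)=\pi_i+\theta_i(\bar\pi_i-\pi_i),\qquad0\le\theta_i\le1.$$

The other components stay fixed. We consider only those $\theta$ with $\sum_i\theta_ia_i=0$, so that $\pi(\theta)\in P$. Let $E(\theta)$ consist of $E_0$ and the indices with fractional $\theta_i$.

A *phase* passes from $\theta$ to $\bar\theta\ge\theta$ in such a way that the changed indices fall into at most $k+1$ groups $G_j$ with two properties:

(a) In each group, $\bar\theta_i=1$ with at most one exception.

(b) The sets $\{a_i:i\in G_j\}$ form a positive circuit, and remain homogeneous when the columns of $E(\theta)$ are adjoined as singletons.

An *adjustment* changes only coordinates of $\theta$ that are fractional.

**LEMMA 5.** *One can pass from $\theta=0$ to $\theta=(1,\dots,1)$ by at most $C\Lambda$ phases and adjustments, keeping $|E(\theta)|$ bounded.*

PROOF. The residual vectors $(1-\theta_i)a_i$ with $\theta_i<1$ have sum zero.

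In the general case, suppose that at most $k$ coordinates are fractional. Apply Lemma 4 to the residual vectors and the columns of $E(\theta)$. Consumption gives a phase that finishes a fixed fraction of the remaining indices and leaves at most $2k+1$ fractional coordinates. Holding the others fixed, adjust these to an extreme point of their feasible set. At most $k$ remain fractional, and we repeat. This ends after at most $C\log_2(N+1)$ phases.

In the case of $\nu$ directions, the residual vectors fall into at most $\nu+h$ classes of positive multiples. Such classes are homogeneous together with any singletons. Since the residual vectors sum to zero, some of the classes form a positive circuit, and consuming it exhausts a class. Thus $\nu+h$ phases suffice, and each creates at most $k+1$ fractional coordinates. ∎

The two ends of an adjustment lie in the face of $P$ on which all blocks outside $E(\theta)$ are fixed at vertices. This face has a bounded number of facets, so an adjustment covers a bounded distance $d$.

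**LEMMA 6.** *Suppose that, outside $E_0$, the vertices $\pi_i$ and $\bar\pi_i$ are adjacent in $n$ blocks and equal in the rest. Then $d(\pi,\bar\pi)\le n+C\Lambda$.*

PROOF. We attach a grid to each phase of Lemma 5. For each nonempty $G_j\setminus E(\theta)$, order its blocks with the unfinished one, if any, last. Introduce a coordinate $s_j$, with integer knots, that moves these blocks along their edges one after another. Its slopes are the corresponding $a_i$. For each variable of a block in $E(\theta)$, introduce a coordinate in $[0,\infty)$ with the single knot $0$ and with its column as slope. Keep all other blocks at their vertices.

By (b), the constraints of $P$ define a grid with a bounded number of coordinates. By (a), it contains both $\pi(\theta)$ and $\pi(\bar\theta)$. Each of its cells is affinely identified with a face of $P$. Its interior knots are no more numerous than the blocks outside $E(\theta)$ that the phase finishes. By Lemma 3, $d(\pi(\theta),\pi(\bar\theta))$ exceeds the number of these blocks by at most $C$. No block is finished twice, so summing over the phases and adjustments proves the lemma. ∎

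Taking $\pi,\bar\pi$ to be vertices of $P$, with $h=2k$, we obtain a first result.

**THEOREM 1.** *For any real $k\times N$ matrix $L$, the polytope $\{x\in[0,1]^N:Lx=c\}$ has diameter at most $N+C\log_2(N+1)$, where $C$ depends only on $k$.*

Lemma 2 lets us pass from single edges to arbitrary blocks.

**THEOREM 2.** *Let $P$ be given by* (4), *with $k$ linking equations and blocks having at most $g$ facets each. Then*

$$\operatorname{diam}P\le\sum_i\delta(\Pi_i)+C\log_2^2(N+1),\tag{12}$$

*where $C$ depends only on $k$ and $g$. If $P$ has $\nu$ directions, the last term can be replaced by a constant depending only on $k,g,\nu$.*

PROOF. Apply Lemma 5 to two vertices of $P$, with $h=2k$. Consider one phase, leading from a point $u$ to a point $v$. Call a block *regular* if $u_i$ and $v_i$ are distinct vertices. A regular block has $\theta_i=0$ and $\bar\theta_i=1$, so no block is regular in two phases. All but a bounded number of the other blocks rest at vertices during the phase. It suffices to prove

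$$d(u,v)\le\sum_{i\text{ regular}}\delta(\Pi_i)+C\Lambda,\tag{13}$$

since the sum over all phases and adjustments then has error at most $C\Lambda^2$.

For each regular block take the function $\lambda_i$ on $[0,R]$ given by Lemma 2. For the other moving blocks put $\lambda_i(\tau)=\tau/R$. Give each group $G_j$ a clock $\tau^j$, and place its blocks at $u_i+\lambda_i(\tau^j)(v_i-u_i)$. The linking equations become

$$\sum_j\gamma_j(\tau^j)=0,\qquad\gamma_j(\tau)=\sum_{i\in G_j}\lambda_i(\tau)L_i(v_i-u_i).\tag{14}$$

They hold when all clocks are at $0$ and when all are at $R$. Every slope of $\gamma_j$ is a nonnegative combination of the vectors of $G_j$.

We advance the clocks in rounds, preserving (14). If an unfinished clock has zero slope ahead, advance it alone to the next integer. Suppose instead that there are unfinished clocks and all have nonzero slopes ahead. Then no clock is finished. For otherwise the vectors $\gamma_j(R)-\gamma_j(\tau^j)$ of the unfinished groups, which sum to zero, would give a dependence on a proper part of a positive circuit. The slopes ahead therefore have a positive dependence, and we advance all clocks at these rates until one reaches the next integer.

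This takes $T\le(k+1)R$ rounds, and no clock advances by more than one in a round. By (7), the successive positions of a regular block form a point of its polyhedron $W_T$.

Keep the positions of the nonregular blocks as they are. In the product of the polyhedra $W_T$ of the regular blocks, impose the linking equations at the end of every round. These are at most $kT$ equations, and we have just found a solution. Choose a vertex of the solution set. By the first fact of section 1, all but at most $kT$ of its components are vertices of their $W_T$, and hence are $T$-walks.

We thus have points $u=\pi^0,\pi^1,\dots,\pi^T=v$ of $P$ with the following property. Outside a bounded set of blocks, every component is always at a vertex and crosses at most one edge per round. Among these blocks only regular ones move, and block $i$ crosses at most $\delta(\Pi_i)$ edges in all. Applying Lemma 6 to each of the $T$ rounds gives (13). ∎

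We can now answer the question of section 1.

**THEOREM 3.** *With $\Pi=\{\pi:B'\pi\le f\}$, the diameter of* (1) *is at most $N\delta(\Pi)+C$, where $C$ depends only on $m,n_1,n_2$. The largest diameter of* (1) *over all data of these dimensions lies between $N\Delta(m,n_2)$ and $N\Delta(m,n_2)+C$.*

PROOF. Adjoin the $n_1$ slack variables as half-lines, for which $\delta=0$. The other blocks have $L_i=p_iA'$. Since $\Pi$ has at most $2^{n_2}$ vertices, there are at most $4^{n_2}$ directions, whatever the $p_i$ may be. Theorem 2 and Lemma 1 give the upper bounds. For the lower bound take $A=0$, $c=0$, and $\Pi$ of diameter $\Delta(m,n_2)$. ∎

Klee proved that $\Delta(m,n)\le n-m$ for $m\le3$, unbounded polyhedra included [13], [14]. This has the following consequence, in which redundant inequalities are not counted.

**THEOREM 4.** *If $m\le3$, the diameter of* (1) *exceeds its number of facets minus its dimension by at most a constant depending on $n_1,n_2$. If all blocks of* (4) *have dimension at most three, the same holds for* (4) *with excess at most $C\log_2^2(N+1)$, where $C$ depends only on $k$ and $g$.*

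PROOF. Work with the form (4). Replace each block by its smallest face containing the projection of $P$, and let $m_i$ be the dimension of that face. Then $P$ meets the relative interior of the product. It therefore has full dimension in the flat defined by the affine hulls of the blocks and the linking equations. Within that flat, $P$ is defined by a subfamily of the block inequalities containing exactly one for each facet of $P$. Let $g_i$ of these belong to block $i$, and delete the others.

At most $k$ of the enlarged blocks contain a line, since otherwise $P$ would contain one. Restore the deleted inequalities in these blocks. For the rest, Lemma 1 and Klee's theorem give $\delta\le g_i-m_i$. As $\dim P\le\sum_im_i$, the sum in (12) is at most $\sum_ig_i-\dim P+C$, and $\sum_ig_i$ is the number of facets of $P$.

In the case of (1), every vertex of a modified scenario block is a basic solution, feasible or not, of $B'\pi\le f$. So there are still at most $4^{n_2}$ directions. Theorem 2 now gives both assertions. ∎

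For the primal program we determine the best coefficient only in the case $B=(I,-I)$, the inventory example of [9].

**THEOREM 5.** *The diameter of* (2) *is at most $CN$. If $B=(I,-I)$, it is at most $mN+C$, and the coefficient $m$ is best possible when $n_1\ge m$. The constants depend only on $m,n_1,n_2$.*

PROOF. At a vertex of (2), each $y_i$ is supported on an independent set of columns of $B$. Given two vertices, move $x$ along the segment between their first components. The segment traced by $b_i-Ax$ is covered by at most $2^{n_2}$ cones generated by independent columns, and each meets it in a closed interval. Hence each scenario needs only a bounded number of changes of its independent set, including those at the start and the end. Make the changes one at a time, with $x$ fixed.

This gives a sequence of at most $CN$ points. Consecutive points lie in a face on which every $y_i$ but at most one is confined to a prescribed independent set. On that face these $y_i$ are affine functions of $x$, with linear parts from a list of bounded length. In terms of $x$ and the remaining $y_i$, the inequalities of the face thus have a bounded number of normals. The face has a bounded number of facets, and the first assertion follows.

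For $B=(I,-I)$, form the grid with coordinates $x\ge0$ and $s\in\mathbb R^m$ and equations $Ax-s=0$. Give $x_j$ the knot $0$, and give $s_j$ the knots $b_{1j},\dots,b_{Nj}$. Each coordinate has a single slope, so homogeneity holds. On putting

$$y_i=\big((b_i-s)_+,\ (s-b_i)_+\big),$$

the cells become faces of (2), and together they contain all its vertices. Lemma 3 gives the bound $mN+C$. If $A=(I,0)$ and the $b_{ij}$ are positive and distinct, the graph of (2) is a product of $m$ paths with $N$ edges each, and its diameter is $mN$. ∎

## 5. Discussion

Aubin and Ekeland [2] showed that a fixed number of linking constraints causes a duality gap that does not grow with the number of blocks. Theorem 3 is a statement of the same kind for edge paths. The Shapley–Folkman principle alone does not yield it, since rounding at every step of a long path would lose a constant at every step. Lemma 2 reduces the number of times at which rounding is needed to a constant, and Lemma 3 fills in the path between these times with only a constant loss.

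The number $\delta(\Pi)$ in Theorem 3 cannot be replaced by the diameter of $\Pi$. A pyramid over a polygon with $n_2-1$ sides has diameter at most two. A single linking constraint, requiring the average height to be at most zero, confines every scenario to the base and gives diameter $N\lfloor(n_2-1)/2\rfloor$.

The constants produced by our proofs are very large, so the bounds describe the dependence on $N$ with the other dimensions fixed. We have not determined whether the logarithms in Theorems 1 and 2 are necessary, or what the best coefficient of $N$ is for (2) with general $B$. Nor do we know whether a bound like (3) holds for paths along which a given objective improves at every step.

## REFERENCES

[1] I. Adler, J. A. De Loera, S. Klee and Z. Zhang, "Diameters of cocircuit graphs of oriented matroids: an update," *Electron. J. Combin.*, Vol. 28 (2021).

[2] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, Vol. 1 (1976), pp. 225–245.

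[3] I. Bárány and P. Valtr, "A positive fraction Erdős–Szekeres theorem," *Discrete Comput. Geom.*, Vol. 19 (1998), pp. 335–342.

[4] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle and M. Niemeier, "On sub-determinants and the diameter of polyhedra," *Discrete Comput. Geom.*, Vol. 52 (2014), pp. 102–115.

[5] S. Borgwardt, J. A. De Loera and E. Finhold, "The diameters of network-flow polytopes satisfy the Hirsch conjecture," *Math. Program.*, Vol. 171 (2018), pp. 283–309.

[6] S. Borgwardt, W. Grewe and J. Lee, "On the diameter of a 2-sum of polyhedra," preprint, 2023.

[7] B. Bukh and A. Hubard, "Space crossing numbers," *Combin. Probab. Comput.*, Vol. 21 (2012), pp. 358–373.

[8] D. Dadush and N. Hähnle, "On the shadow simplex method for curved polyhedra," *Discrete Comput. Geom.*, Vol. 56 (2016), pp. 882–909.

[9] G. B. Dantzig and A. Madansky, "On the solution of two-stage linear programs under uncertainty," *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1 (1961), pp. 165–176.

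[10] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, Vol. 2 (1935), pp. 463–470.

[11] J. Fox, M. Gromov, V. Lafforgue, A. Naor and J. Pach, "Overlap properties of geometric expanders," *J. Reine Angew. Math.*, Vol. 671 (2012), pp. 49–83.

[12] G. Kalai and D. J. Kleitman, "A quasi-polynomial bound for the diameter of graphs of polyhedra," *Bull. Amer. Math. Soc.*, Vol. 26 (1992), pp. 315–316.

[13] V. Klee, "Paths on polyhedra. II," *Pacific J. Math.*, Vol. 17 (1966), pp. 249–262.

[14] V. Klee and D. W. Walkup, "The $d$-step conjecture for polyhedra of dimension $d<6$," *Acta Math.*, Vol. 117 (1967), pp. 53–78.

[15] D. G. Larman, "Paths on polytopes," *Proc. London Math. Soc.* (3), Vol. 20 (1970), pp. 161–178.

[16] F. Santos, "A counterexample to the Hirsch conjecture," *Ann. of Math.*, Vol. 176 (2012), pp. 383–412.

[17] M. J. Todd, "The monotonic bounded Hirsch conjecture is false for dimension at least 4," *Math. Oper. Res.*, Vol. 5 (1980), pp. 599–601.
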